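# Functional Dependencies over Probabilistic Databases with Few Uncertain Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cell-independent relation, some cells hold independent probability distributions over values. Gilad, Imber and Kimelfeld studied three problems on such relations under functional dependencies (FDs): deciding whether a consistent sample exists, finding a most probable one, and computing the probability of consistency. We ask what happens when a table of size $n$ has only $k$ uncertain cells, each with arbitrarily many candidates. For schemas in which every attribute may be uncertain, we prove a dichotomy for the probability of consistency that covers all FD sets. Either $2^{O(k^2)}n\log n$ arithmetic operations suffice, or the problem is #W[1]-hard and, under the Exponential Time Hypothesis, cannot be solved in time $f(k)\,n^{o(k/\log k)}$. The criterion is a weakening of the hierarchical property, applied to the canonical basis of the FDs. For keys and for unary FDs, we classify all three problems under every choice of uncertain attributes.

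## 1 Introduction

A table that comes out of a cleaning or imputation step is often reliable almost everywhere. A few entries are missing or suspect, and a model proposes a distribution for each, possibly over thousands of candidates. Gilad, Imber and Kimelfeld [9] formalize such a table as a *cell-independent relation* (CIR). They study three problems under a fixed set of FDs: *possible consistency*, the *most probable database* (MPD), and the *probability of consistency*.

Their tractable cases come from confining the uncertainty to particular columns. Some restriction is necessary: they show that if every column may be uncertain, then possible consistency is NP-complete for every nontrivial set of FDs with nonempty left sides. These reductions, however, use an unbounded number of uncertain cells.

We restrict the *number* of uncertain cells. If there are $k$ of them, exhaustive search solves all three problems in time $n^{O(k)}$. For which FDs can $k$ be removed from the exponent? The difficulty lies in the many rows that have no uncertainty, since through the FDs they can correlate the cells of an uncertain row.

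**Example 1.** Consider a timetable, similar to the running example of [9], in which any cell may be uncertain. The FDs are

$$\textsf{teacher hour}\to\textsf{room},\qquad \textsf{room hour}\to\textsf{teacher}.$$

Possible consistency is NP-complete [9]. Our results show that for each fixed $k$, even the probability of consistency takes only $O(n\log n)$ operations. Now add $\textsf{teacher room}\to\textsf{hour}$. An MPD can still be found in time $f(k)\,n^{O(1)}$, but computing the probability becomes #W[1]-hard. ◆

**Results.** We define when a pair of attributes is *tangled*, which depends only on the FDs, and when it is *exposed*, which also depends on the choice of uncertain attributes. If all attributes are uncertain, every tangled pair is exposed. In the following summary, FPT means time $f(k)\,n^{O(1)}$.

| FDs | Uncertain attributes | Exposed tangled pair | Possibility and MPD | Probability |
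|---|---|---|---|---|
| arbitrary | any | no | FPT | $2^{O(k^2)}n\log n$ operations |
| arbitrary | all | yes | not classified | #W[1]-hard |
| keys | any | yes | FPT | #W[1]-hard |
| unary | any | yes | W[1]-hard | #W[1]-hard |

The first two rows form our main result (Theorem 6). The first row includes every single FD and every matching constraint. Together with the last row, this settles all three problems for the three FD classes classified in [9]. Under the Exponential Time Hypothesis (ETH), the exponent of exhaustive search is optimal up to a logarithmic factor in every hard entry.

**Related work.** The closest work is [9], whose classifications are not parameterized. Arenas, Barceló and Monet [2] classify the unparameterized complexity of counting the valuations of nulls that satisfy a self-join-free conjunctive query. Bertossi, Toumani and Buron [3] study query answering over probabilistic models of missing values. In optimal update repairs [11, 12], the algorithm chooses the cells to change, and their new values are unrestricted. We know of no earlier classification by the number of uncertain cells.

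We use several established ideas: the canonical basis of Guigues and Duquenne [10], hierarchical and acyclic query evaluation [5, 15], colour coding for inequalities [1, 14], and Möbius inversion between injective and unrestricted counting [4].

**Organization.** Sections 2 and 3 give the definitions and the problems. Section 4 proves the dichotomy, Section 5 treats keys and unary FDs, and Section 6 concludes.

## 2 Preliminaries

**Relations and dependencies.** Fix a schema $R$ and a set $F$ of FDs over $R$. We write $X^+$ for the closure of $X\subseteq R$, and call $X$ *closed* if $X^+=X$. Intersections of closed sets are closed. The *agree set* $\mathrm{ag}(t,t')$ consists of the attributes on which the tuples $t$ and $t'$ are both defined and equal. A relation is *consistent*, meaning that it satisfies $F$, if and only if all its agree sets are closed. A tuple is *compatible* with a relation if its agree set with every row is closed.

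We assume throughout that $\emptyset$ is closed. This loses no generality. The columns of $\emptyset^+$ must be constant, an event that is easy to handle and independent of the other columns. They can then be deleted from $R$ and $F$.

**The canonical basis.** By induction on size, a set $P$ is *pseudo-closed* if it is not closed and $Q^+\subseteq P$ for every pseudo-closed $Q\subsetneq P$. The FDs $P\to P^+$ form the canonical basis of $F$ [10], which can be computed from $F$ in polynomial time [6]. We call a set *basic* if it equals $P$ or $P^+$ for a pseudo-closed $P$. A set $W$ *violates* $P$ if $P\subseteq W$ and $P^+\not\subseteq W$. The following facts are standard.

**Lemma 2.**

1. A set is closed if and only if it violates no pseudo-closed set.
2. If $K$ is basic and $Q\subsetneq K$ is pseudo-closed, then $Q^+\subseteq K$.
3. If $K$ is basic, then $K\cap Z$ is closed whenever $Z$ is a closed set with $K\not\subseteq Z$, or a basic set incomparable with $K$.

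*Proof.* A closed set violates nothing. A non-closed set that violates no pseudo-closed proper subset is pseudo-closed, and so violates itself. This proves (1). Item (2) follows from the definitions. For (3), a pseudo-closed $Q\subseteq K\cap Z$ has $Q^+\subseteq K$ by (2), and $Q^+\subseteq Z$ by closedness or by (2). Now apply (1). ∎

**Cell-independent relations.** The schema specifies a set $\mathsf{Cert}\subseteq R$ of *certain* attributes, and the others are *uncertain*. In a CIR, each cell of an uncertain attribute holds an explicitly listed finite distribution with rational probabilities, possibly concentrated on one value. Every other cell holds a value. A *sample* draws a value from the support of each cell, independently.

A cell is *open* if its support has at least two values. A row is *open* if it has an open cell, and *fixed* otherwise.

## 3 Consistency Problems

**Definition 3** ([9]). Given a CIR:

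1. *Possible consistency* asks whether a consistent sample exists.
2. *MPD* asks for a consistent sample of maximum probability, if there is one.
3. The *probability of consistency* is the probability that a sample is consistent.

### 3.1 Complexity Assumptions

We fix $R$, $\mathsf{Cert}$ and $F$. The input has size $n$, and the parameter $k$ is its number of open cells. An *operation* is an arithmetic operation, a comparison or a memory access. All numbers we compute have polynomial bit length. Hardness for #W[1] is under parameterized Turing reductions. A problem *has the ETH bound* if, assuming ETH, it cannot be solved in time $f(k)\,n^{o(k/\log k)}$ for any function $f$.

### 3.2 Preliminary Observations

All our reductions start from one family of problems. A *network* is a simple bipartite graph with $m$ edges, where each edge $e=uv$ carries a nonempty relation $M_e\subseteq[d]^2$. We always write $u$ for the left end and $v$ for the right end. A *labeling* chooses $(x_e,y_e)\in M_e$ for every edge $e$.

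For $\sigma,\sigma'\in\{=,\ne\}$, a labeling is *$(\sigma,\sigma')$-proper* if $x_e\mathrel{\sigma}x_f$ for distinct edges with a common left end, and $y_e\mathrel{\sigma'}y_f$ for distinct edges with a common right end.

**Lemma 4.** With parameter $m$, deciding whether a $(=,=)$-proper labeling exists is W[1]-hard. For all $\sigma,\sigma'$, counting the $(\sigma,\sigma')$-proper labelings is #W[1]-hard. All these problems have the ETH bound.

*Proof.* Consider binary constraint satisfaction, parameterized by the number of constraints. It generalizes Clique, so deciding is W[1]-hard [7] and counting is #W[1]-hard [8]. It also generalizes partitioned subgraph isomorphism, which has the ETH bound with respect to the number of pattern edges [13]. Subdivide each constraint by a new variable that copies one of its ends. This gives a network whose $(=,=)$-proper labelings correspond bijectively to the solutions.

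For the other cases, let $D$ be the set of edges at a non-isolated vertex, with given labels at that vertex. Count the maps $D\to[q]$ that are injective on each class of equal labels. Grouping the maps by the partition $\pi$ of $D$ that they induce gives

$$\sum_{\pi}(q)_{|\pi|}\,[\text{labels are distinct within each part of }\pi]=\prod_{\text{classes }L}(q)_{|L|},$$

where $(q)_j$ is the falling factorial. The coefficient of $q$ in $(q)_j$ is $c_j=(-1)^{j-1}(j-1)!\neq0$. Comparing coefficients of $q$, we get

$$\sum_\pi c_{|\pi|}\,[\text{labels are distinct within each part of }\pi]=c_{|D|}\,[\text{all labels are equal}].$$

Apply this identity at every vertex of each side whose symbol is $\ne$. The $(=,=)$-count becomes a linear combination of $(\sigma,\sigma')$-counts of networks obtained by splitting vertices. Each has $m$ edges, and their number is bounded by a function of $m$. ∎

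## 4 General Sets of Functional Dependencies

### 4.1 Classification

**Definition 5.** An attribute $A$ *escapes* an attribute $B$ if there are basic sets $H$ and $G$ with

$$A,B\in H,\qquad A\in G,\qquad B\notin G,\qquad G\not\subseteq H.$$

The pair $\{A,B\}$ is *tangled* if each escapes the other. An attribute is *free in* $H$ if it belongs to $H\setminus(H\cap\mathsf{Cert})^+$. A pair is *exposed* if both its attributes are free in the same basic set.

Without the requirement $G\not\subseteq H$, the absence of tangled pairs would say that the basic sets form a hierarchical hypergraph. Both properties in Definition 5 can be tested in time polynomial in the size of $R$ and $F$.

**Theorem 6.** Let $F$ be a set of FDs over $R$ with $\emptyset^+=\emptyset$.

1. If no tangled pair is exposed, then the probability of consistency can be computed with $2^{O(k^2)}n\log n$ operations, and MPD is FPT.
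2. If all attributes are uncertain and some pair is tangled, then the probability of consistency is #W[1]-hard and has the ETH bound, even for uniform distributions.

**Example 7.**

- A single nontrivial FD $X\to Y$ has the basic sets $X$ and $XY$. A matching constraint $\{X\to Y,\ Y\to X\}$ with incomparable sides has the basic sets $X$, $Y$ and $XY$. Neither has a tangled pair.
- The set $\{A\to A',\ B\to B',\ AB\to C\}$ has the basic sets $A$, $AA'$, $B$, $BB'$, $AA'BB'$ and $AA'BB'C$. They are not hierarchical, but no pair is tangled.
- The set $\{AC\to B,\ BD\to A\}$ has the basic sets $AC$, $ABC$, $BD$ and $ABD$. Here $A$ escapes $B$ through $(ABD,AC)$, and $B$ escapes $A$ through $(ABC,BD)$. So two FDs suffice for hardness. ◆

### 4.2 Algorithms

Let $r_0$ be the relation formed by the fixed rows. We check by sorting that it is consistent, since otherwise there is no consistent sample.

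**Profiles.** A basic set $K$ is *known* in a tuple $t$ if $t[K]=s[K]$ for some $s\in r_0$. The *profile* of $t$ is the family of its known basic sets. A family $\kappa$ of basic sets is *admissible* if it contains all basic subsets of its members, and contains $P^+$ whenever it contains a pseudo-closed $P$. Since $r_0$ is consistent, $t$ is compatible with $r_0$ if and only if its profile is admissible.

The *frontier* of an admissible $\kappa$ consists of the basic sets all of whose proper basic subsets lie in $\kappa$. These are the members of $\kappa$ and the minimal non-members. Hence, whether $t$ has profile $\kappa$ depends only on which frontier sets are known in $t$.

**Patterns.** A *pattern* consists of an admissible family $\kappa_i$ for each open row $i$, and a set of undirected *links* $(i,j,G)$, where $G$ is basic and $G\notin\kappa_i\cup\kappa_j$. A sample *matches* the pattern if every open row $i$ has profile $\kappa_i$, and rows $i$ and $j$ agree on $G$ for every link $(i,j,G)$.

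The links generate an equivalence relation on the cells of the open rows. We call its classes *variables*. Each variable lies in one column. Let $V(i,W)$ be the set of variables of row $i$ in the columns $W$. A *scope* is a set $V(i,H)$ with $H$ in the frontier of $\kappa_i$.

A pattern is *void* if $V(i,K)=V(j,K)$ for some rows $i,j$ and some $K\in\kappa_i\setminus\kappa_j$. No sample matches a void pattern.

**Lemma 8.** In a non-void pattern, let $x$ and $y$ be variables in the columns $A$ and $B$. Suppose that scopes $O$ and $O'$ satisfy $x,y\in O$, $x\in O'$, $y\notin O'$ and $O'\not\subseteq O$. Then $A$ escapes $B$.

*Proof.* Suppose not. Call a basic set *low* if it contains $A$ but not $B$, and let $W$ be the union of $\{B\}$ and all low sets. Then every basic set containing both $A$ and $B$ includes $W$. Write $O=V(i,H)$. All low sets are proper subsets of $H$, so they belong to $\kappa_i$.

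We claim that $V(j,W)=V(i,W)$ for every row $j$ whose $A$-cell belongs to $x$. Such a row is reached from $i$ by links whose sets contain $A$, and we use induction along them. If the claim holds for $j$, then all low sets belong to $\kappa_j$, because the pattern is not void. So a link $(j,j',G)$ with $A\in G$ cannot have $G$ low. Hence $W\subseteq G$, and the claim holds for $j'$.

Now write $O'=V(j,H')$. The claim applies to $j$. As $y\notin O'$, the set $H'$ is low. Therefore $O'=V(i,H')\subseteq O$, a contradiction. ∎

**Lemma 9.** Suppose that no tangled pair is exposed. The probability of matching a given pattern can be computed with $2^{O(k)}n\log n$ operations. A most probable matching sample, if any, can be found in polynomial time, even when each cell is restricted to a given subset of its values.

*Proof.* We may assume that the pattern is not void. The weight of a value for a variable is the product of its probabilities in the cells of that variable. Matching imposes "known" and "not known" conditions on the scopes.

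*Pinned variables.* Call a variable *pinned* if it contains a cell $(i,A)$ such that $A$ belongs to, but is not free in, some frontier set $H$ of $\kappa_i$. A pinned variable has the same value in all matching samples, which we find as follows.

Start with the given values of row $i$ on $W=H\cap\mathsf{Cert}$. While $W\neq H$ and $W$ is not closed, choose a pseudo-closed $Q$ that $W$ violates. Then $Q\subsetneq H$, so $Q,Q^+\in\kappa_i$ and $Q^+\subseteq H$. Look up the values on $Q^+$ in $r_0$, where they are determined by those on $Q$, and add $Q^+$ to $W$. At the end, $W\supseteq H\cap(H\cap\mathsf{Cert})^+$. If a lookup fails or two results conflict, no sample matches. Otherwise, restrict each pinned variable to its value.

*Evaluation.* Take any collection of scopes, with an explicit table of permitted assignments for each. Absorb every table whose scope is contained in another scope, by a semijoin. For an unpinned variable $x$, let $\mathcal O(x)$ be the set of remaining scopes that contain it.

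Any two of these sets are nested or disjoint. Indeed, if unpinned $x$ and $y$ share a scope, then their columns form an exposed pair. If $\mathcal O(x)$ and $\mathcal O(y)$ were also incomparable, that pair would be tangled by Lemma 8.

Substitute the pinned values, and treat the variables that lie in no scope separately. Choose a remaining variable $x$ with $\mathcal O(x)$ minimal. All scopes in $\mathcal O(x)$ have the same remaining variables. Multiply their tables entrywise and sum out $x$ with its weights. This enlarges no table and keeps the sets $\mathcal O(y)$ nested or disjoint, so we can repeat. The total weight is obtained with $k^{O(1)}N\log N$ operations, where $N\ge n$ bounds the table sizes. Replacing sums by maxima gives an assignment of maximum weight.

For the probability, replace each of the $O(k)$ factors $[H\text{ is not known}]$ by $1-[H\text{ is known}]$ and expand. In each of the $2^{O(k)}$ terms, all tables are projections of $r_0$ and have at most $n$ entries. For the maximum, list the table of every condition explicitly, with at most $n^{|R|}$ entries, and give the excluded values weight zero. ∎

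*Proof of Theorem 6(1).* Let rows $i$ and $j$ of a sample have admissible profiles, and let $P\in\kappa_i\cup\kappa_j$ be pseudo-closed. If the rows agree on $P$, then both agree on $P$ with the same fixed row, and hence also on $P^+$. So the FD $P\to P^+$ needs checking only when $P$ lies in neither profile. The indicator of consistency is therefore

$$\sum_{(\kappa_i)\text{ admissible}}\ \prod_i[i\text{ has profile }\kappa_i]\ \prod_{i<j}\ \prod_{P\notin\kappa_i\cup\kappa_j}\Big(1-[i,j\text{ agree on }P]+[i,j\text{ agree on }P^+]\Big),$$

where $P$ ranges over pseudo-closed sets. Expanding gives a signed sum of $2^{O(k^2)}$ indicators of patterns, and Lemma 9 applies to each.

For MPD we must avoid subtraction. Encode the values by distinct strings of $O(\log n)$ bits. A *branch* chooses admissible profiles and, for each triple $(i,j,P)$ in the product, one of the following:

- the link $(i,j,P^+)$; or
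- an attribute $A\in P$, a bit position and a bit $b$, requiring that position to be $b$ in cell $(i,A)$ and $1-b$ in cell $(j,A)$.

A sample is consistent if and only if it meets the requirements of some branch. There are $(2+\log n)^{O(k^2)}\le f(k)\,n$ branches. We solve each by Lemma 9 and return the best sample. ∎

### 4.3 Hardness

We need two lemmas. The first shows that fixed rows can impose a chosen relation on a basic set. A *fresh* value is one that occurs in no other cell of the construction.

**Lemma 10.** Let $H$ be basic, and let $\Omega$ and $J$ be disjoint finite sets of $H$-tuples. Suppose that distinct members of $\Omega$ have closed agree sets. In polynomial time we can construct a consistent relation $r_0$, with fresh values outside $H$, such that:

1. Every member of $\Omega$ is compatible with $r_0$, and no member of $J$ is.
2. For every $\omega\in\Omega$ and closed $Z\subseteq H$, some row of $r_0$ agrees with $\omega$ on $Z$.

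*Proof.* Write $t|Z$ for a row that equals $t$ on $Z$ and is fresh elsewhere. Choose a pseudo-closed $P$ with $H\in\{P,P^+\}$. Start with the rows $\omega|Z$ for all $\omega\in\Omega$ and closed $Z\subseteq H$. This relation is consistent, satisfies (2), and is compatible with all of $\Omega$.

Process the tuples $t\in J$ in turn. If $t$ is compatible with the current relation, add the row $t|P$, with which $t$ is incompatible. We check that this step preserves consistency and compatibility with $\Omega$.

Let $s$ be an existing row. The set $\mathrm{ag}(t,s)\subseteq H$ is closed. If it included $P$, we would have $H=P^+$ and $s[H]=t$. But for $H=P^+$, the only rows without a fresh value in $H$ are the rows $\omega|H$, and $t\notin\Omega$. Hence $P\cap\mathrm{ag}(t,s)$ is closed by Lemma 2(3).

Next, let $\omega\in\Omega$ and $W=\mathrm{ag}(t,\omega)\subsetneq H$. For a pseudo-closed $Q\subseteq W$ we have $Q^+\subseteq H$. Compatibility of $t$ with $\omega|Q^+$ then gives $Q^+\subseteq W$. So $W$ is closed. It does not include $P$, since $H\subseteq P^+$. Hence $P\cap W$ is closed. ∎

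The second lemma detects agreement on an entire basic set. Let $\varphi(W)$ be $1$ if $W$ is closed and $0$ otherwise.

**Lemma 11.** Let $Z\subsetneq S\subsetneq K$, where $Z$ and $S$ are closed and $K$ is basic, and put $N=S\setminus Z$. Suppose that every basic $K'\subsetneq K$ with $K'\not\subseteq S$ is disjoint from $N$. Then:

1. $\varphi(K)\ne\varphi(K\setminus N)$.
2. $\varphi(W)=\varphi(W\setminus N)$ for every $W\subsetneq K$ such that $W\cap S$ is closed.

*Proof.* Let $W\subseteq K$ have closed intersection with $S$. Consider a pseudo-closed $Q\subseteq K$.

If $Q\subseteq S$, neither $W$ nor $W\setminus N$ violates $Q$, because $W\cap S$ and $W\cap Z$ are closed. If $Q\not\subseteq S$ and $Q^+\subsetneq K$, then $Q^+$ is disjoint from $N$, so $W$ violates $Q$ exactly when $W\setminus N$ does. For $W=K$, neither does. The remaining sets $Q$ depend on the kind of $K$.

- If $K$ is pseudo-closed, the only remaining $Q$ is $K$. Among the subsets of $K$, only $K$ violates it.
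- If $K$ is closed, the remaining $Q$ are those with $Q^+=K$. There is at least one, and each is disjoint from $N$. For $W\neq K$, each of $W$ and $W\setminus N$ violates $Q$ exactly when $Q\subseteq W$. The set $K\setminus N$ violates $Q$, and $K$ does not.

Both claims follow from Lemma 2(1). ∎

**Choosing a witness.** Assume from now on that all attributes are uncertain and some pair is tangled. A *fork* is a quadruple $(H,G,H',G')$ of basic sets with $G\not\subseteq H$ and $G'\not\subseteq H'$ such that, for

$$S=H\cap H',\qquad T=G\cap S,\qquad T'=G'\cap S,$$

both $X=T\setminus T'$ and $Y=T'\setminus T$ are nonempty. The witnesses of a tangled pair form a fork. A fork is *simple* if $H=H'$.

If simple forks exist, choose one that minimizes $|G|+|G'|$. Otherwise, choose a fork that minimizes $|G|+|G'|+|H'|$. In the latter case $G'\subseteq H$, since otherwise $(H,G,H,G')$ would be a simple fork. Symmetrically, $G\subseteq H'$.

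In both cases $T=G\cap H$ and $T'=G'\cap H'$. The pairs $(G,H)$, $(G',H')$ and $(G,G')$ are incomparable, so $T$, $T'$ and $G\cap G'$ are closed.

A basic $K'\subsetneq G$ with $K'\not\subseteq T$ cannot meet $X$, as it could then replace $G$ in the fork. So Lemma 11 applies to $T\cap T'\subsetneq T\subsetneq G$, and symmetrically to $G'$. It gives

$$\varphi(G)\ne\varphi(G\setminus X),\qquad\varphi(G')\ne\varphi(G'\setminus Y).\tag{1}$$

Let $\sigma$ be "$=$" if $G$ is closed and "$\ne$" otherwise. Define $\sigma'$ from $G'$ in the same way.

**The rows of an edge.** Fix a network. Let $G^\circ=G'$ if the fork is simple, and $G^\circ=T'$ otherwise. For $e=uv$ and $(x,y)\in M_e$, define a tuple $\tau_e(x,y)$ as follows.

| Attribute | inside $H$ | outside $H$ |
|---|---|---|
| in $G\cap G^\circ$ | $0$ | $0$ |
| in $G\setminus G^\circ$ | $(u,x)$ | $u$ |
| in $G^\circ\setminus G$ | $(v,y)$ | $v$ |
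| any other | $(e,x,y)$ | $e$ |

For $e\ne f$, the agree set of $\tau_e(x,y)$ and $\tau_f(x',y')$ is

$$\begin{cases}G\text{ if }x=x',\text{ otherwise }G\setminus X,&\text{for a common left end},\\ G^\circ\text{ if }y=y',\text{ otherwise }G^\circ\setminus Y,&\text{for a common right end},\\ G\cap G^\circ,&\text{for disjoint edges}.\end{cases}\tag{2}$$

The $H$-projections of two distinct such tuples, including those of the same edge, have agree set $T$, $T'$ or $T\cap T'$. All three are closed.

Let $i_e$ be the row whose cell in each column $A$ is uniform on $\{\tau_e(x,y)[A]:(x,y)\in M_e\}$. Its cells outside $H$ are deterministic.

**Lemma 12.** If the fork is simple, counting $(\sigma,\sigma')$-proper labelings reduces to the probability of consistency of one CIR with $O(m)$ open cells.

*Proof.* Let $\Omega$ consist of the tuples $\tau_e(x,y)[H]$. Let $J$ consist of all other $H$-tuples that the rows $i_e$ can take. Since $R$ is fixed, $J$ has polynomial size. The CIR consists of the rows $i_e$ and the relation $r_0$ of Lemma 10.

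A value of $i_e$ is compatible with $r_0$ exactly when its $H$-projection is in $\Omega$. The columns $X$ and $Y$ identify the edge, so this means that the value is $\tau_e(x,y)$ for some $(x,y)\in M_e$. By (1) and (2), the consistent samples correspond bijectively to the proper labelings. All samples are equally likely, so the probability determines their number. ∎

For a non-simple fork, we use a second row for each edge. It copies the first row on $H'$ and enforces the condition at the right end. We obtain the copying by cancellation.

**Lemma 13.** If no simple fork exists, counting $(\sigma,\sigma')$-proper labelings reduces to the probability of consistency of $2^m$ CIRs with $O(m)$ open cells each.

*Proof.* Since $G\subseteq H'$ and $G'\subseteq H$, the sets $H$ and $H'$ are incomparable. Thus $S$ is closed and $S\subsetneq H'$.

The sets $K\cap H$, for basic $K\not\subseteq H$, form a chain, because there is no simple fork. Let $Z=K\cap H$ be the largest of them with $K\subsetneq H'$. The set $G$ is a candidate for $K$, so $T\subseteq Z\subseteq S$. By Lemma 2(3), $Z$ is closed. Also $Z\neq S$, since otherwise $(H,G,K,G')$ would be a smaller fork. Hence Lemma 11 applies to $Z\subsetneq S\subsetneq H'$. Put

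$$N=S\setminus Z,\qquad\varepsilon=\varphi(H')-\varphi(H'\setminus N)\in\{1,-1\}.$$

*Construction.* To *star* a row, replace each value $c$ in the columns $H\setminus Z$ by a new value $c^*$. This leaves the columns of $G$ unchanged, as $G\cap H=T\subseteq Z$.

Let $\Omega$ consist of the starred and unstarred tuples $\tau_e(x,y)[H]$. Starring exactly one of two $H$-tuples intersects their agree set with $Z$. So distinct members of $\Omega$ still have closed agree sets. Let $J$ consist of all other $H$-tuples that the starred or unstarred rows $i_e$ can take, and obtain $r_0$ from Lemma 10.

For $e=uv$, define a row $j_e$. On $H'$ it has the distributions of the unstarred $i_e$. On $G'\setminus H'$ it has the value $v$, and elsewhere it is fresh.

For a set $I$ of edges, let $U_I$ consist of $r_0$, all rows $j_e$, and all rows $i_e$, where $i_e$ is starred exactly when $e\in I$. Let $c(I)$ be the number of consistent samples of $U_I$. It suffices to prove

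$$\sum_I(-1)^{|I|}c(I)=\varepsilon^m\cdot\#\{(\sigma,\sigma')\text{-proper labelings}\}.\tag{3}$$

*Cancellation.* Consider the samples in which all rows $i_e$ and $j_e$ are compatible with $r_0$. Each is described by a labeling and by values $w_e$ of the rows $j_e$ that are compatible with $r_0$. Row $i_e$ then has the value $t_e=\tau_e(x_e,y_e)$, starred if $e\in I$. The set of these descriptions does not depend on $I$.

A description contributes to $c(I)$ the product of $\varphi(\mathrm{ag}(\cdot,\cdot))$ over all pairs of these $2m$ rows. We examine the factors.

- The factor of $(w_e,w_f)$ does not depend on $I$.
- Suppose that $e\ne f$ have a common left end. The agree sets of $(t_e,t_f)$ and $(t_e,w_f)$ lie within $G$, so they do not depend on $I$.
- Suppose that $e\neq f$ have different left ends. Then these two agree sets lie within $T'$. By Lemma 10(2), some $s\in r_0$ agrees with $t_e$ on $T'$. The two sets are thus $T'\cap\mathrm{ag}(s,t_f)$ and $T'\cap\mathrm{ag}(s,w_f)$. Both are closed, so both factors are $1$.
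- Finally, let $W_e=\mathrm{ag}(\tau_e(x_e,y_e),w_e)\subseteq H'$. The same argument, with $S$ in place of $T'$, shows that $W_e\cap S$ is closed. The factor of $(t_e,w_e)$ is $\varphi(W_e)$ for $e\notin I$, and $\varphi(W_e\setminus N)$ for $e\in I$.

Only the factors of the last kind depend on $I$. By Lemma 11, the alternating sum of their products is

$$\prod_e\big(\varphi(W_e)-\varphi(W_e\setminus N)\big)=\varepsilon^m\prod_e[W_e=H'].$$

For each labeling, the conditions $W_e=H'$ determine a unique possible value $w_e$ of each row $j_e$. It is compatible with $r_0$, because $\mathrm{ag}(w_e,s)=S\cap\mathrm{ag}(\tau_e(x_e,y_e),s)$ for every $s\in r_0$.

It remains to evaluate the factors of the first two kinds, using (2).

- For a common left end, all four pairs of rows have agree set $G$ if $x_e=x_f$, and $G\setminus X$ otherwise.
- For a common right end, $w_e$ and $w_f$ also agree on $G'\setminus H'$. Their agree set is $G'$ if $y_e=y_f$, and $G'\setminus Y$ otherwise.
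- For disjoint edges, the agree set of $w_e$ and $w_f$ is the closed set $T\cap T'$.

By (1), the product is $1$ exactly for the proper labelings. This proves (3). ∎

### 4.4 Recap

Part 1 of Theorem 6 was proved in Section 4.2. The CIRs of Lemmas 12 and 13 are constructed in polynomial time, use uniform distributions, and have $k=O(m)$. Part 2 therefore follows from Lemma 4.

## 5 Keys and Unary Functional Dependencies

For two classes of FDs, we now allow any set of certain attributes and classify all three problems.

### 5.1 Keys

Let $F=\{K_1\to R,\dots,K_p\to R\}$, where the *keys* $K_i$ are pairwise incomparable, nonempty, proper subsets of $R$. Up to equivalence, this covers the schemas in Boyce–Codd normal form.

The basic sets are the keys and $R$, and every proper subset of a key is closed. Hence $\{A,B\}$ is tangled and exposed exactly when both attributes are uncertain, some key contains both, some key contains $A$ but not $B$, and some key contains $B$ but not $A$.

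**Theorem 14.** For every set of keys and every choice of uncertain attributes, MPD is FPT. If no tangled pair is exposed, the probability of consistency takes $2^{O(k^2)}n\log n$ operations. Otherwise it is #W[1]-hard and has the ETH bound.

*Proof.* For MPD, use the branches from the proof of Theorem 6(1), which are valid for every $F$. Here each link is on $P^+=R$, so it identifies two entire rows. Within a branch, the groups of identified rows are independent. We optimize each group by trying its at most $n^{|R|}$ tuples.

The upper bound for the probability is Theorem 6(1). For hardness, take uncertain attributes $A,B$ and keys $H,G,G'$ whose intersections with $\{A,B\}$ are $\{A,B\}$, $\{A\}$ and $\{B\}$. Repeat the construction of Lemma 12 with one change: in every column other than $A$ and $B$, use the value listed under "outside $H$". Only $A$ and $B$ now have open cells.

Distinct members of $\Omega$ agree on a proper subset of the key $H$, so Lemma 10 applies. The agree sets (2) hold with $X=\{A\}$ and $Y=\{B\}$. Among them, exactly $G$ and $G'$ are not closed. So the consistent samples correspond to the $(\ne,\ne)$-proper labelings, and Lemma 4 applies. ∎

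### 5.2 Unary Functional Dependencies

An FD is *unary* if its left side is a single attribute. In the classical setting, the three problems have different complexities for some sets of unary FDs [9]. With few open cells, they have the same boundary.

**Theorem 15.** Let $F$ be a set of unary FDs, with any choice of uncertain attributes. If no tangled pair is exposed, all three problems are FPT. Otherwise, possible consistency and MPD are W[1]-hard, the probability of consistency is #W[1]-hard, and all three have the ETH bound.

For example, $\{C\to AB,\ D\to A,\ E\to B\}$ falls on the hard side exactly when $A$, $B$ and $C$ are all uncertain.

*Proof.* Tractability is Theorem 6(1). For hardness, by Lemma 4 it suffices to construct a CIR with $O(m)$ open cells and uniform distributions whose consistent samples correspond bijectively to the $(=,=)$-proper labelings of a given network.

For unary FDs, unions of closed sets are closed, and the pseudo-closed sets are the non-closed singletons. So every basic set $K$ with at least two attributes is the closure of a single attribute $\gamma(K)$.

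Let $\{A,B\}$ be tangled and exposed. Let $A$ escape $B$ through $(H,G)$, and let $B$ escape $A$ through $(H',G')$. All four sets have at least two attributes. Moreover, $\gamma(G)\notin H$ and $\gamma(G')\notin H'$.

Choose a minimal basic set $H_0$ in which $A$ and $B$ are free. They are also free in every basic subset of $H_0$ containing them. So either $H=H_0$ or $\gamma(H)\notin H_0$, and likewise for $H'$.

Let $X=\{D:A\in D^+\}$ and $Y=\{D:B\in D^+\}$. The complements of $X$ and $Y$ are closed, and $G\cap Y=G'\cap X=\emptyset$.

*Construction.* For each edge $e$, create rows $i_e$, $j_e$ and $j'_e$. If $H=H_0$, let $j_e$ be the row $i_e$ itself. Do the same for $j'_e$ if $H'=H_0$. Group the cells into classes by identifying:

- $i_e$ with $j_e$ on $H$, and $i_e$ with $j'_e$ on $H'$;
- $j_e$ with $j_f$ on $G$, when $e$ and $f$ have a common left end;
- $j'_e$ with $j'_f$ on $G'$, when $e$ and $f$ have a common right end.

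The set of columns in which two rows share a class is a union of intersections of closed sets, so it is closed. A class in a column of $X$ involves only edges with the same left end. A class in a column of $Y$ involves only edges with the same right end.

Call a class *active* if it contains a cell $(i_e,D)$ with $D\in H_0\cap(X\cup Y)$. Such a $D$ is uncertain, because $A$ and $B$ are free in $H_0$. The class of $(j_e,D)$ is inactive whenever $D\notin H$: either $H=H_0$, or that class contains no cell of a row $i_f$. The same holds for $j'_e$ and $H'$.

For a class $c$ in column $D$, let $\mathrm{val}(c;x,y)$ be the name of $c$, extended by $x$ if $c$ is active and $D\in X$, and by $y$ if $c$ is active and $D\in Y$. In the rows of edge $e$, a cell of class $c$ is uniform on $\{\mathrm{val}(c;x,y):(x,y)\in M_e\}$.

Finally, for each $e$ and $(x,y)\in M_e$, add a fixed row $s_{e,x,y}$. In each column $D\in H_0$ it holds $\mathrm{val}(c;x,y)$, where $c$ is the class of $(i_e,D)$. Elsewhere it is fresh.

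*From samples to labelings.* Take a consistent sample. Since $\gamma(H_0)\in X\cap Y$, the value of $i_e$ in that column specifies a pair $(x_e,y_e)\in M_e$. Row $i_e$ agrees with $s_{e,x_e,y_e}$ on $\gamma(H_0)$, and hence on $H_0$.

Rows $i_e$ and $j_e$ agree on $H$, because they coincide or share an inactive class in column $\gamma(H)$. Similarly, $i_e$ and $j'_e$ agree on $H'$. All remaining cells are inactive, so the labeling determines the sample.

If $e$ and $f$ have a common left end, then $j_e$ and $j_f$ share an inactive class in column $\gamma(G)$. They therefore agree on $A$, which gives $x_e=x_f$. Right ends are symmetric, so the labeling is proper.

*From labelings to samples.* Given a proper labeling, assign $\mathrm{val}(c;x_e,y_e)$ to each cell of class $c$ in the rows of $e$. This assignment is constant on each class. Hence the agree sets among the rows $i_e$, $j_e$ and $j'_e$ are closed.

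Consider the agree set of $s_{e,x,y}$ with another row $\rho$. If $\rho$ belongs to the rows just assigned, start from the closed set on which $i_e$ shares classes with $\rho$, and put $(x',y')=(x_e,y_e)$. If $\rho=s_{f,x',y'}$, start from the closed set on which $i_e$ shares classes with $i_f$. The agree set is obtained by intersecting with $H_0$, removing $X$ if $x\ne x'$, and removing $Y$ if $y\ne y'$. It is an intersection of closed sets, so the sample is consistent. ∎

## 6 Conclusions

When any attribute may be uncertain, classical complexity does not distinguish between nontrivial sets of FDs with nonempty left sides. The number of open cells does. For the probability of consistency, tangled pairs mark the exact boundary between quasilinear algorithms for each fixed $k$ and, under ETH, nearly exhaustive search. For keys and unary FDs, we classified all three problems under every choice of uncertain attributes.

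Two questions remain open. The first is to classify possible consistency and MPD for arbitrary FDs with a tangled pair. Theorems 14 and 15 show that both tractable and hard cases occur. The second is to classify the probability of consistency for arbitrary FDs when some attributes are certain. There, Theorem 6(1) gives a sufficient condition for tractability, which we do not claim to be necessary.
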